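\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ngl}{\mathsf{negl}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Provable Feature Learning at Every Depth:\\ An Optimization-Based Depth Hierarchy for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does each additional layer let gradient descent learn something new? Depth separations in which the deeper network is actually trained are known between two and three layers. They are also known between constant and logarithmic depth, if the shallow network is smooth and has bounded norms. We prove an exponential separation of this kind between \emph{every} pair of consecutive depths. For each $L\le d$ we give a family of regression problems on $\R^d$ that a ReLU network with $L$ hidden layers learns to any accuracy in polynomial time, by layer-wise stochastic gradient descent from random initialization. In contrast, every network with $L-1$ hidden layers, at most $1.3^d$ neurons and arbitrary weights explains at most a $3/d$ fraction of the variance. The separation rests on a general guarantee for multiscale data: from a scalar label, each trained layer exactly recovers the latent variables of one more scale. A matching lower bound shows that the trained network is also optimal at each intermediate depth, among all networks of that depth and of subexponential size.
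\end{abstract}

\section{Introduction}

The usual explanation for the power of deep networks is that training builds features in stages, and that each layer makes accessible a feature that the earlier layers could not reach. A proof of this explanation needs two parts. Gradient descent must find the features, and no network with fewer layers should be able to replace them. A result with both parts is called an \emph{optimization-based depth separation}.

Nichani, Damian and Lee \cite{NDL} proved such a separation for the first nontrivial pair of depths, as did \cite{SL,RZG} in other settings. They showed that a three-layer network learns a nonlinear feature, and with it a target that two-layer networks cannot efficiently approximate. They present this as the base case of a question about depth in general.

Two recent papers go beyond the base case. Ren, Wang and Lee \cite{RWL} give an algorithmic separation between constant and logarithmic depth. Their lower bound requires analytic activations and controlled spectral norms, and it does not separate two constant depths. Safran \cite{Safran} separates all consecutive depths of ReLU networks, but his result concerns approximation and has no training guarantee. The distinction matters, because functions that witness depth separations can be hard for gradient methods \cite{MS,MYSS}. To our knowledge, the following question was open even for three versus four layers.

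\begin{center}
\emph{At every depth, can gradient descent efficiently learn a target\\ that is out of reach of all networks with one layer fewer?}
\end{center}

\subsection{Our contributions}

We answer this question affirmatively. From now on we count \emph{hidden} layers, so the three-layer network of \cite{NDL} has two of them. Our data consist of clusters nested at $L$ scales, and the label depends on the cluster at each scale.

\begin{itemize}
\item Theorem~\ref{thm:main} is a general learning guarantee for layer-wise SGD with whitened layer inputs. Layer $\ell$ exactly recovers the $d$ latent variables of scale $\ell$, although the learner sees only inputs and scalar labels. The cost is polynomial in $d$ and $L$, it does not grow as the scales become finer, and there is no error floor.

\item Theorem~\ref{thm:sgd} removes the whitening for self-similar data. Ordinary gradient steps on a regularized square loss suffice, with a cyclic step size and a scalar normalization of each neuron.

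\item Theorem~\ref{thm:lb} is a matching lower bound. For randomly perturbed cluster centers and fine enough scales, no piecewise affine network with $k$ hidden layers and subexponential size improves noticeably on the first $k$ trained layers. Its weights are unrestricted, and it may have arbitrary skip connections.

\item Theorem~\ref{thm:hierarchy} combines these results into a depth hierarchy. On a target of unit variance, SGD with $L$ hidden layers of width $O(d^2\log d)$ reaches any loss $\varepsilon>0$. Every network with $L-1$ hidden layers and at most $1.3^d$ ReLU neurons has loss at least $1-3/d$.
\end{itemize}

As in \cite{Safran,Telgarsky}, the exponential gap uses exponentially fine scales. Section~\ref{sec:hierarchy} recalls the circuit complexity barrier behind this, and states what we obtain at polynomial scales.

\subsection{Related Work}

\paragraph{Hierarchical Feature Learning.} The analysis of \cite{NDL} has been extended to polynomial features \cite{WNL}, to several features \cite{FWNL}, and to Gaussian targets with large latent dimension \cite{DPZK,TDPK}. Guarantees for deeper hierarchies appear in \cite{AZL,Daniely26,RDKL,Bruna}. These works do not separate consecutive depths of unrestricted ReLU networks beyond the base case. Our induction follows the shallow-to-deep chaining principle of \cite{RDKL}, in which the label retains some correlation with each level of features.

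\paragraph{Depth Separations.} The classical approximation results separate two layers from three \cite{ES,Daniely17}, or depths that are far apart \cite{Telgarsky}. Safran \cite{Safran} obtains all consecutive depths by placing tiny copies of a hard function at the vertices of a perturbed hypercube, so that one layer is affine on most copies. Our lower bound uses his idea. We replace his construction by a random additive perturbation, which is compatible with learning, and we prove a general position estimate that holds at every scale ratio. Malach and Shalev-Shwartz \cite{MS} introduced fractal distributions as a test case for depth. They proved that gradient methods fail when the label depends only on fine details, and asked whether learning requires the coarse scales to be informative; see also \cite{MYSS}. In our model, an inverse polynomial amount of signal at each scale is sufficient.

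\paragraph{Training Techniques.} Layer-wise training with resampled biases comes from \cite{DLS,NDL}, and small output weights are a standard way to decouple neurons \cite{ABM}. Within one layer, our dynamics are a form of tensor power iteration \cite{AGHKT}, related to independent component analysis \cite{Hyv}. The specialization of randomly initialized neurons under such dynamics was studied for two-layer networks in \cite{OSSW,RL}. Whitening between layers \cite{DSPK} and noise in saturating units \cite{GMDB} are known in practice, and \cite{DPZK} uses a related preconditioning. The use of occasional long steps on problems with separated curvature scales appears in \cite{Oymak,KMSSVY}.

\section{Preliminaries}

\subsection{Problem Setup}

\paragraph{Data distribution.} Fix a distribution $\mu$ with mean zero and variance one, whose support is a finite alphabet $\cA\subset\R$ of size $q$. Draw $z_1,\dots,z_L\sim\mu^{\otimes d}$ and $u_{L+1}\sim\mathrm{Unif}([-\sqrt3,\sqrt3]^d)$ independently. The input $x\in\R^d$ is defined by
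\begin{equation}\label{eq:model}
u_\ell=c_\ell(z_\ell)+M_\ell u_{\ell+1}\quad(\ell=L,\dots,1),\qquad c_\ell(z)=\sum_{i=1}^d v_{\ell,i}(z_i),\qquad x=M_0u_1 .
\end{equation}
The \emph{codebooks} $v_{\ell,i}:\cA\to\R^d$ and the invertible matrices $M_0,\dots,M_L$ are unknown. Thus $z_1$ selects one of $q^d$ clusters, $z_2$ selects a subcluster, and so on. The law of $x$ has a density and compact support.

\begin{assumption}\label{as:scales}
For all $\ell\le L$ we always have $\|u_\ell-z_\ell\|\le\rho$, where $\rho\le 1/2$ is less than half the minimum distance between letters of $\cA$.
\end{assumption}

Rounding $u_\ell$ then gives $z_\ell$, and $u_{\ell+1}=M_\ell^{-1}(u_\ell-c_\ell(z_\ell))$. So $z_\ell$ is a function of $x$, obtained by composing $\ell$ nonlinear maps. The target and the label are
\[
f^*(x)=\sum_{\ell=1}^L\sum_{i=1}^d g_{\ell,i}(z_{\ell,i}),\qquad y=f^*(x)+\xi .
\]
The \emph{links} $g_{\ell,i}:\cA\to\R$ are unknown and have mean zero, and $\E (f^*)^2\le1$. The noise $\xi$ is independent and centered, with $|\xi|\le1$. For $Z\sim\mu$, let $g^\perp(a)=g(a)-\E[g(Z)Z]\,a$ be the nonlinear part of a link, and put $\lambda_{\ell,i}=\E[g_{\ell,i}^\perp(Z)Z^3]$.

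\begin{assumption}\label{as:signal}
For some $\lambda\in(0,1/2]$ and $\kappa\ge1$, we have $\lambda\le|\lambda_{\ell,i}|\le\kappa|\lambda_{\ell,j}|$ for all $\ell,i,j$.
\end{assumption}

This plays the role of the nondegeneracy condition on the link in \cite{NDL}. Signals within one scale must be comparable, while different scales may have very different strengths.

\paragraph{Deep neural network.} We use the clipped activation with gain $\gamma\geq 1$,
\[
\sigma(t)=\relu(\gamma t+1)-\relu(\gamma t-1)-1 .
\]
Let $\phi_k=(x,h_1,\dots,h_k)$ collect the input and the first $k$ hidden layers, and let $\psi_k$ be an affine normalization of $\phi_k$. The next layer is
\[
h_{k+1,j}=\sigma(\ip{w_j}{\psi_k}+b_j),\qquad j=1,\dots,m .
\]
The predictor $f_k$ is an affine function of $\phi_k$. It is therefore a ReLU network with $k$ hidden layers of width $2m$ and skip connections. By copying features forward, it is also a plain feedforward ReLU network of the same depth and of width $O(d+km)$.

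\paragraph{Training Algorithm.} We write $\hE$ for the average over a batch of $n$ fresh examples. While a layer is trained, its output weights equal a small constant $\alpha$. Its biases $\tilde b_j\sim\mathcal N(0,\nu^2)$ are drawn independently for each example. The loss is
\begin{equation}\label{eq:loss}
\widehat{\mathcal L}_k(w_1,\dots,w_m)=\frac12\,\hE\Big(y-f_k(x)-\alpha\sum_{j=1}^m\sigma(\ip{w_j}{\psi_k}+\tilde b_j)\Big)^2 .
\end{equation}
Algorithm~\ref{alg:one} gives the full procedure. Its readout is one gradient step of size one on the square loss, started at zero.

\begin{algorithm}[t]
\caption{Layer-wise SGD with whitening}\label{alg:one}
\begin{algorithmic}
\FOR{$k=0,\dots,L$}
\STATE \COMMENT{Stage 1: whiten and fit the readout, on one batch}
\STATE $\psi_k\gets P_k(\phi_k-\hE\phi_k)$, where $P_k$ is any matrix such that $\hE\psi_k\psi_k^\top=I$ and $\dim\psi_k$ is the rank of the batch covariance of $\phi_k$
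\STATE $f_k\gets\hE y+\ip{\hE[y\psi_k]}{\psi_k}$; if $k=L$, stop
\STATE \COMMENT{Stage 2: train layer $k+1$}
\STATE Draw $w_1,\dots,w_m$ independently and uniformly from the unit sphere
\FOR{$T$ steps, each on a new batch}
\STATE $w_j\gets w_j-\eta\nabla_{w_j}\widehat{\mathcal L}_k$, then $w_j\gets w_j/\|w_j\|$, for all $j$ simultaneously
\ENDFOR
\STATE Draw $b_j\sim\mathcal N(0,1)$ independently and freeze $h_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Technical definitions}

\begin{definition}[Risk at depth $k$]
For $0\le k\le L$, let $\cH_k$ be the span of the constants, the coordinates of $u_{k+1}$, and all functions of a single $z_{\ell,i}$ with $\ell\le k$. Let $f^*_{>k}=\sum_{\ell>k}\sum_ig_{\ell,i}(z_{\ell,i})$. Define
\begin{equation}\label{eq:risk}
\cR_k=\min_{f\in\cH_k}\E(f-f^*)^2=\min_{w,b}\E\big(f^*_{>k}-\ip{w}{u_{k+1}}-b\big)^2 .
\end{equation}
\end{definition}

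The two minima agree because $(u_{k+1},f^*_{>k})$ is independent of $z_1,\dots,z_k$. Note that $\cR_L=0$.

\begin{definition}[Competing networks]
In a \emph{piecewise affine network}, each neuron applies a piecewise affine function $\R\to\R$, possibly discontinuous, to an affine function of $x$ and of all earlier layers. The output is affine in $x$ and the neurons. The \emph{size} is the total number of breakpoints over all neurons.
\end{definition}

For ReLU, leaky ReLU and threshold networks, the size is the number of neurons.

\subsection{Notation}

The constants $C,c>0$, and those hidden by $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\mu$ and $\kappa$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\be_i$ is a standard basis vector. Running time counts operations on real numbers.

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
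There is a constant $C$ with the following property. Let $p,\varepsilon\in(0,1/2]$, let $d\ge C\log(L/p)$, and put $N=dL/(\lambda p)$. Suppose that Assumptions~\ref{as:scales} and~\ref{as:signal} hold with $\rho\le N^{-C}$. There are hyperparameters, depending only on $(\mu,\kappa,d,L,\lambda,p,\varepsilon)$ and satisfying
\[
m=O\big(d^{2\kappa^2}\log(dL/p)\big),\qquad T,\gamma,\nu,\eta,\alpha^{-1}\le N^C,\qquad n\le N^C/\varepsilon,
\]
such that with probability at least $1-p$ the output of Algorithm~\ref{alg:one} has both properties below.
\begin{enumerate}
\item[(a)] Every neuron of layer $\ell$ equals $\sign(\pm z_{\ell,i}+b)$, for some $i$ and $b$, on the whole support of $x$. Together with the constants, layer $\ell$ spans all functions of each $z_{\ell,i}$.
\item[(b)] For every $0\le k\le L$, we have $\E(f_k-f^*)^2\le\cR_k+\varepsilon$. In particular, $\E(f_L-f^*)^2\le\varepsilon$.
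\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Three aspects of the statement matter for the separation.
\begin{enumerate}
\item The matrices $M_\ell$ may be arbitrarily small or ill conditioned at no cost. The lower bound, on the other hand, becomes stronger as they shrink.
\item Recovery is exact. The next scale is read by multiplying by $M_\ell^{-1}$, so even a tiny error in $c_\ell(z_\ell)$ could hide it.
\item Each scale uses one hidden layer. Spending two layers per scale would not separate consecutive depths.
\end{enumerate}

\subsection{Proof Sketch}

We show by induction that $1$ and the coordinates of $\phi_k$ span exactly $\cH_k$. Whitening depends on the features only through their span, up to a rotation. Hence $\psi_k$ is close to an unknown rotation of $(z_{k+1},\omega)$, where $\omega$ is an orthonormal basis of the features already learned. The quality of this approximation does not depend on how small the new scale is within $x$.

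The readout removes from the label everything that is linear in $\psi_k$. The smoothed activation is odd, so the leading term of its correlation with the residual $r=y-f_k$ is cubic. Independence of the latent variables makes this term diagonal in the rotated coordinates:
\[
\E\big[r\,\ip{w}{\psi_k}^3\big]\approx\sum_{i=1}^d\lambda_{k+1,i}\,w_i^3 .
\]
The old features do not appear on the right. Each neuron therefore converges to one new coordinate, chosen by its initialization, up to an inverse polynomial error.

The activation then removes this error completely. With high probability the bias puts the threshold away from every letter, so the neuron is saturated on every possible input. The new layer thus spans $c_{k+1}(z_{k+1})$ exactly. By \eqref{eq:model}, the vector $u_{k+2}$ enters the span of the features, and the induction continues with no accumulated error.

\section{Examples}\label{sec:examples}

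\subsection{Warmup: a prescribed loss at each depth}\label{sec:warmup}

Let $\mu$ be uniform on the letters $(-3,-1,1,3)/\sqrt5$, and let $g$ take the values $(-1,3,-3,1)/\sqrt5$ on them. Then $\E g(Z)=\E[g(Z)Z]=0$, $\E g(Z)^2=1$ and $\E[g(Z)Z^3]=12/25$. For positive weights with $\sum_\ell a_\ell^2=1$, consider
\begin{equation}\label{eq:target}
f^*(x)=\sum_{\ell=1}^L\frac{a_\ell}{\sqrt d}\sum_{i=1}^d g(z_{\ell,i}).
\end{equation}
Assumption~\ref{as:signal} holds with $\kappa=1$ and $\lambda=\frac{12}{25}\min_\ell a_\ell/\sqrt d$. Under Assumption~\ref{as:scales}, a short computation in Appendix~\ref{app:examples} gives
\begin{equation}\label{eq:curve}
(1-4\rho^2)\sum_{\ell>k}a_\ell^2\le\cR_k\le\sum_{\ell>k}a_\ell^2 .
\end{equation}
So training layer $\ell$ lowers the loss by about $a_\ell^2$. When $c_\ell(z)=z$ and $M_\ell=\delta I$, the inputs lie near a product of Cantor sets, and the network learns one digit of each coordinate per layer.

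\subsection{Self-similar data without whitening}

Whitening involves a matrix factorization. We next show that first-order updates suffice when the scale ratio is known.

\begin{assumption}\label{as:similar}
For $0\le\ell\le L$ we have $M_\ell=\delta O_\ell$, where $\delta>0$ is known and the $O_\ell$ are unknown orthogonal matrices. Moreover, $\E[g_{\ell,i}(Z)Z]=0$ for all $\ell,i$.
\end{assumption}

Each neuron of layer $k+1$ now reads the raw features, through $t_j=\ip{\mathsf w_j}{(x,1,h_1,\dots,h_k)}$. We train it on the square loss with a penalty on the preactivations:
\begin{equation}\label{eq:reg}
\frac12\,\hE\Big(y-\alpha\sum_{j=1}^m\sigma(t_j+\tilde b_j)\Big)^2+\frac12\sum_{j=1}^m\hE\,t_j^2 .
\end{equation}

\begin{algorithm}[t]
\caption{Layer-wise SGD with a cyclic step size}\label{alg:two}
\begin{algorithmic}
\FOR{$k=0,\dots,L-1$, with $s=\delta^{k+1}$}
\STATE Draw the $x$-block of each $\mathsf w_j$ uniformly from the sphere of radius $1/s$, and set the other entries to $0$
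\FOR{$T+1$ cycles, using a new batch for every step and every rescaling}
\STATE Take $T_0$ gradient steps of size $\eta_0=1/(2Lm)$ on \eqref{eq:reg}
\STATE Rescale $\mathsf w_j\gets\mathsf w_j/(\hE\,t_j^2)^{1/2}$ for all $j$
\STATE Except in the last cycle, take one gradient step of size $1/(2s^2)$ on \eqref{eq:reg}
\ENDFOR
\STATE Draw $b_j\sim\mathcal N(0,1)$ independently and freeze $h_{k+1,j}=\sigma(t_j+b_j)$
\ENDFOR
\STATE Fit $f_L$, linear in $(1,h_1,\dots,h_L)$, by $T_1$ gradient steps of size $\eta_0$ on $\frac12\hE(y-f_L)^2$, from zero and on one batch
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sgd}
Take the setting of Theorem~\ref{thm:main}, with a larger constant $C$. Suppose in addition that Assumption~\ref{as:similar} holds with $\delta\le N^{-C}$. There are hyperparameters, now also depending on $\delta$ and with the same width $m$, such that with probability at least $1-p$ Algorithm~\ref{alg:two} satisfies conclusion (a) and $\E(f_L-f^*)^2\le\varepsilon$. It uses $\poly(N,\log(1/\delta),1/\varepsilon)$ samples and time.
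\end{theorem}

\paragraph{Proof Sketch.} Because the earlier layers are exact, the Hessian of the penalty has a spectral gap. For each neuron, $d$ eigenvalues are close to $s^2$ and correspond to the new scale. The other nonzero eigenvalues are at least inverse polynomial. The short steps contract the latter directions geometrically, so they learn to cancel the coarser scales in time logarithmic in $1/s$. The long step then performs one step of the cubic dynamics on the new scale. The proof is in Appendix~\ref{app:examples}.

\section{An Optimization-Based Depth Hierarchy}\label{sec:hierarchy}

We now show that the loss $\cR_k$ cannot be improved with $k$ hidden layers. Consider the random codebooks
\begin{equation}\label{eq:codebook}
v_{\ell,i}(a)=a\,\be_i+\varsigma\,G_{\ell,i,a},\qquad G_{\ell,i,a}\sim\mathcal N(0,I_d)\ \text{independent},
\end{equation}
and put $R=(2+\max_{a\in\cA}|a|)\sqrt d$.

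\begin{theorem}\label{thm:lb}
Suppose that every atom of $\mu$ has mass at most $1/4$. Let $\varsigma,\delta>0$ be such that $\rho:=2\varsigma d^{3/2}+\delta R$ is as small as Assumption~\ref{as:scales} requires. With probability at least $1-2Ldq\,e^{-d/2}$ over \eqref{eq:codebook}, the following holds for all links and all invertible $M_0,\dots,M_L$ with $\|M_\ell\|\le\delta$ for $\ell\ge1$. Assumption~\ref{as:scales} is satisfied, and every piecewise affine network $F$ with $k\le L$ hidden layers and size $S$ obeys
\[
\E(F-f^*)^2\ge(1-S\pi_0)\,\cR_k,\qquad\text{where}\quad\pi_0=3\Big(\frac34\Big)^d+\frac{15R\sqrt\delta}{\varsigma}.
\]
\end{theorem}

When Theorems~\ref{thm:main} and~\ref{thm:lb} both apply, one run of Algorithm~\ref{alg:one} is nearly optimal at all depths at once. For each $k$, the loss of $f_k$ is within $2\varepsilon$ of the best loss of any network with $k$ hidden layers and size at most $\varepsilon/\pi_0$. Placing almost all of the variance at the last scale gives the hierarchy.

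\begin{theorem}\label{thm:hierarchy}
There are absolute constants $C_1,C_2$ such that the following holds for $d\ge C_2$, $1\le L\le d$ and $0<\delta\le d^{-C_2}$. Take the target \eqref{eq:target} with $a_\ell^2=1/(dL)$ for $\ell<L$, and the codebooks \eqref{eq:codebook} with $\varsigma=d^{-C_1}$. With probability $1-e^{-\Omega(d)}$ over the codebooks, for every choice of $M_\ell=\delta O_\ell$ with $O_\ell$ orthogonal:
\begin{enumerate}
\item[(a)] Every piecewise affine network $F$ with at most $L-1$ hidden layers and size at most $\min(1.3^d,\delta^{-1/3})$ has
\[
\E(F-f^*)^2\ge1-3/d,\qquad\text{whereas }\ \E(f^*)^2=1 .
\]
\item[(b)] For every $\varepsilon\in(0,1/2]$, each of Algorithms~\ref{alg:one} and~\ref{alg:two}, with $L$ hidden layers of width $O(d^2\log d)$, achieves $\E(f_L-f^*)^2\le\varepsilon$ with probability at least $1-1/d$. The first uses $\poly(d,1/\varepsilon)$ samples and time, and the second uses $\poly(d,\log(1/\delta),1/\varepsilon)$. Neither polynomial depends on $L$.
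\end{enumerate}
In particular, for $\delta=3^{-d}$ both algorithms run in polynomial time, and (a) holds up to size $1.3^d$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lb}. The key estimate is that every hyperplane meets at most a $\pi_0$ fraction of the clusters at a given scale. A layer of small size is therefore affine on most clusters, and can resolve only one scale.

\paragraph{Remarks.} Part (a) concerns approximation, so it applies to every method of training the shallower network, with any amount of data. It covers our own architecture with one layer removed. In part (b), the algorithms know neither the codebooks nor the rotations.

The target is $O(d\,\delta^{-L})$-Lipschitz on the support of $x$, which lies in the unit ball. For polynomially Lipschitz and efficiently computable targets, a superpolynomial lower bound against three or more hidden layers would settle open problems in circuit complexity \cite{VS,VRPS}. Theorem~\ref{thm:hierarchy} still gives an arbitrarily large polynomial gap in that regime. For constant $L$ and $\delta=d^{-K}$ with $K\ge C_2$, the shallower network needs size $d^{K/3}$, while the exponent of the training cost does not depend on $K$.

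\section{Discussion}

We have shown that, at every depth, one more layer can turn a problem that needs exponential size into one that SGD solves in polynomial time. The proof also identifies what each layer learns, and shows that a subexponential increase in width cannot replace it.

The result has limitations. The inputs have well separated scales, unlike the spherical inputs in the separation of \cite{NDL}, and the target is additive in its latent variables. Training is layer-wise and uses skip connections, noisy biases and normalization. Without whitening, it also uses an initialization and step sizes that are polynomial in $\delta^{-L}$. We have not optimized the polynomial exponents, which are large. Two questions remain open. Does end-to-end training find the same hierarchy? And can deeper layers still be learned when the clusters overlap, so that earlier features cannot be exact?

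\appendix

\section{Notation}\label{app:notation}

Identities and bounds between functions of an example are meant to hold for every possible value of $(z_1,\dots,z_L,u_{L+1},\xi)$.

\subsection{Concentration}

Let $X$ be a bounded random vector, or a matrix with the Frobenius norm, and let $\iota\ge1$. We have $\E\|\hE X-\E X\|\le n^{-1/2}\sup\|X\|$. McDiarmid's inequality therefore gives, with probability at least $1-e^{-\iota}$,
\begin{equation}\label{eq:conc}
\|\hE X-\E X\|\le\tau\sup\|X\|,\qquad\tau:=3\sqrt{\iota/n}.
\end{equation}
Each batch is fresh, so \eqref{eq:conc} applies conditionally on the past. We use it $O(m)$ times per batch. Taking $\iota=\log(Cm\cdot\#\text{batches}/p)$, all uses succeed with probability at least $1-p/4$. We work on this event.

\subsection{Orthonormal Coordinates}

Fix $0\le k\le L$. Let $\Sigma$ be the covariance of $u_{k+1}$, and put $\tilde u=\Sigma^{-1/2}(u_{k+1}-\E u_{k+1})$. For $k=L$ this is just $u_{L+1}$. Fix an orthonormal basis of the mean-zero functions in $L^2(\mu)$. Let $\omega$ list its values at all $z_{\ell,i}$ with $\ell\le k$. Set
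\[
\chi=(\tilde u,\omega)\in\R^D,\qquad\text{and for $k<L$,}\qquad z=z_{k+1},\quad\chi^\circ=(z,\omega).
\]
Both $\chi$ and $\chi^\circ$ are centered with identity covariance, and $(1,\chi)$ is an orthonormal basis of $\cH_k$.

Let $k<L$. By Assumption~\ref{as:scales}, the standard deviation of $\ip{v}{u_{k+1}}$ lies in $[1-\rho,1+\rho]$ for every unit $v$. Hence
\begin{equation}\label{eq:close}
\|\Sigma^{\pm1/2}-I\|\le2\rho,\qquad\|\chi-\chi^\circ\|=\|\tilde u-z\|\lesssim\rho\sqrt d .
\end{equation}

Since $\cA$ is finite, $|f^*|\lesssim\sum_{\ell,i}\|g_{\ell,i}\|_{L^2(\mu)}\le\sqrt{dL}$. So we can fix $B=C\sqrt{dL}$ that bounds $|y|$, $\|(1,\chi)\|$ and $\|\chi^\circ\|$ for all $k$. In particular $D\le B^2$. The projection of $f^*$, and of $y$, onto $\cH_k$ is
\[
\bar f_k=\ip{\E[f^*\chi]}{\chi},\qquad\text{with }\|\E[f^*\chi]\|\le1 .
\]

For $k<L$, put $\beta_i=-\lambda_{k+1,i}$ for $i\le d$ and $\beta_i=0$ for $i>d$. Define $\Lambda(w)=(\beta_iw_i^2)_i$. By Cauchy--Schwarz, $|\beta_i|\le\bar\lambda:=(\E Z^6)^{1/2}$, and $1\le\bar\lambda\lesssim1$.

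\section{Proofs for Section~\ref{sec:main}}\label{app:main}

The induction hypothesis is
\[
(\mathrm I_k):\qquad\text{the constant $1$ and the coordinates of $\phi_k$ span exactly $\cH_k$.}
\]
It holds for $k=0$ because $M_0$ is invertible. We state four lemmas, deduce the theorem, and then prove the lemmas. The first one describes Stage 1.

\begin{lemma}[Whitening]\label{lem:white}
Assume $(\mathrm I_k)$ and $B^2\tau\le1/4$. There is an orthogonal matrix $Q$, determined before Stage 2, such that $\|Q^\top\psi_k-\chi\|\lesssim B^3\tau$. Moreover, $|f_k-\bar f_k|\lesssim B^3\tau$.
\end{lemma}

The second lemma computes the population gradient. Let $K(t)=\E\,\sigma'(t+\tilde b)$ with $\tilde b\sim\mathcal N(0,\nu^2)$ and $\nu\ge2$, and let $K_2=-K''(0)/2$.

\begin{lemma}[Gradient]\label{lem:grad}
We have $K_2\asymp\nu^{-3}$, and the following hold.
\begin{enumerate}
\item[(a)] Let $r,t,r',t'$ be random scalars and $\psi,\psi'$ random vectors, all of norm $O(B)$. If $|r-r'|$, $|t-t'|$ and $\|\psi-\psi'\|$ are at most $\Delta$, then
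\[
\big\|K_2^{-1}\E[rK(t)\psi]+\E[r't'^2\psi']\big\|\lesssim\nu^2\|\E[r\psi]\|+B^3\Delta+B^6/\nu^2 .
\]
\item[(b)] Let $r^\circ=y-\ip{\E[f^*\chi^\circ]}{\chi^\circ}$. Then $-\E[r^\circ\ip{w}{\chi^\circ}^2\chi^\circ]=\Lambda(w)$ for all $w$.
\end{enumerate}
\end{lemma}

For $0<\theta\le1/2$, say that a unit vector $w$ is \emph{$\theta$-led} by $i\le d$ if
\[
\beta_iw_i>0,\qquad|w_i|\ge\theta,\qquad\beta_jw_j\le(1-\theta)\beta_iw_i\quad\text{for all }j\ne i .
\]
The last two lemmas hold in any dimension between $d$ and $B^2$.

\begin{lemma}[Initialization]\label{lem:init}
Let $w$ be uniform on the unit sphere, let $i(w)=\arg\max_{i\le d}\beta_iw_i$, and let $\theta\le1/4$. Then $w$ is $2\theta$-led by $i(w)$ with probability at least $1-2^{-d}-4d^2B\theta$. Also, $\mathbb P(i(w)=i)\gtrsim d^{-2\kappa^2}$ for each $i\le d$.
\end{lemma}

\begin{lemma}[Specialization]\label{lem:dyn}
Let $w^0$ be $\theta$-led by $i$, and let $0<\bar\eta\le1/(4\bar\lambda)$. Let $w^{t+1}$ be the normalization of
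\[
w^t+\bar\eta\,(\Lambda(w^t)+e^t),\qquad\|e^t\|\le\zeta,
\]
where the errors $e^t$ are otherwise arbitrary. If $E:=4\zeta/(\lambda\theta^4)\le\lambda/(2\bar\lambda)$, then
\[
\|w^T-\sign(\beta_i)\be_i\|\le\theta^{-1}\exp(-\bar\eta\lambda\theta^2T/2)+E .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters.} Choose the following in order, each with a sufficiently large constant $C$:
\begin{equation}\label{eq:params}
\begin{gathered}
m=\lceil Cd^{2\kappa^2}\log(dL/p)\rceil,\qquad\theta=\frac{p}{CLmd^2B},\qquad\gamma=\frac{CLm}{p},\\
\zeta=\frac{\lambda^2\theta^4}{C\gamma B},\qquad\nu=\frac{CB^3}{\sqrt\zeta},\qquad\alpha=\frac{\zeta}{C\gamma\nu^3mB}.
\end{gathered}
\end{equation}
Put $\bar\eta=1/(4\bar\lambda)$, $\eta=\bar\eta/(\alpha K_2)$ and
\begin{equation}\label{eq:T}
T=\Big\lceil\frac{2\log(8\gamma B/\theta)}{\bar\eta\lambda\theta^2}\Big\rceil .
\end{equation}
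Finally, require $\rho\le\zeta/(CB^5)$, and take $n$ so that $C\gamma\nu^3B^6\tau\le\zeta$ and $CB^6\tau^2\le\varepsilon$. These choices obey the bounds in the theorem.

Assume $(\mathrm I_k)$ for some $k<L$. We prove conclusion (a) for layer $k+1$, and then $(\mathrm I_{k+1})$.

\emph{Step 1: the update.} Replace $\psi_k$ by $\psi=Q^\top\psi_k$ and each $w_j$ by $Q^\top w_j$. This changes neither the updates nor the law of the initialization. With $r=y-f_k$,
\[
-\nabla_{w_j}\widehat{\mathcal L}_k=\alpha\,\hE\Big[\Big(r-\alpha\sum_{j'}\sigma(\ip{w_{j'}}{\psi}+\tilde b_{j'})\Big)\,\sigma'(\ip{w_j}{\psi}+\tilde b_j)\,\psi\Big].
\]
We have $|\sigma|\le1$, $|\sigma'|\le\gamma$ and $|r|,\|\psi\|\lesssim B$. So \eqref{eq:conc} gives
\begin{equation}\label{eq:emp}
-\alpha^{-1}\nabla_{w_j}\widehat{\mathcal L}_k=\E[rK(\ip{w_j}{\psi})\psi]+O(\gamma\alpha mB+\gamma B^2\tau).
\end{equation}
The coordinates of $\psi$ lie in $\cH_k$, and $y-\bar f_k$ is orthogonal to $\cH_k$. Hence $\E[r\psi]=\E[(\bar f_k-f_k)\psi]=O(B^4\tau)$. By Lemma~\ref{lem:white} and \eqref{eq:close}, the triple $(r,\ip{w_j}{\psi},\psi)$ is within $\Delta\lesssim B^3\tau+\rho B^2$ of $(r^\circ,\ip{w_j}{\chi^\circ},\chi^\circ)$. Lemma~\ref{lem:grad} now yields
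\[
-\eta\nabla_{w_j}\widehat{\mathcal L}_k=\bar\eta\,(\Lambda(w_j)+e),\qquad\|e\|\lesssim B^6/\nu^2+\rho B^5+\gamma\nu^3(\alpha mB+B^6\tau).
\]
By the choice of parameters, $\|e\|\le\zeta$.

\emph{Step 2: approximate recovery.} Let $i_j=i(w_j^0)$ and $s_j=\sign(\beta_{i_j})$. By Lemma~\ref{lem:init} and $d\ge C\log(L/p)$, with probability at least $1-p/(4L)$ every $w_j^0$ is $2\theta$-led by $i_j$. Lemma~\ref{lem:dyn} then gives $\|w_j^T-s_j\be_{i_j}\|\le1/(4\gamma B)$. Also $\|\psi-\chi^\circ\|\le1/(2\gamma)$. So the final preactivation $t_j=\ip{w_j^T}{\psi}$ satisfies
\begin{equation}\label{eq:approx}
|t_j-s_jz_{k+1,i_j}|\le1/\gamma .
\end{equation}

\emph{Step 3: exact recovery.} With probability at least $1-4mq/\gamma\ge1-p/(4L)$, we have $|b_j\pm a|\ge2/\gamma$ for all $j$ and all $a\in\cA$. By \eqref{eq:approx}, $t_j+b_j$ then has the sign of $s_jz_{k+1,i_j}+b_j$ and has absolute value at least $1/\gamma$. Therefore
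\[
h_{k+1,j}=\sign(s_jz_{k+1,i_j}+b_j).
\]

Fix $i\le d$ and an open interval between consecutive letters. The events that $i_j=i$ and $-s_jb_j$ lies in this interval are independent over $j$. By Lemma~\ref{lem:init}, each has probability at least $cd^{-2\kappa^2}$. So with probability at least $1-dq\exp(-cmd^{-2\kappa^2})\ge1-p/(4L)$, every pair of a coordinate and an interval is realized by some neuron. The constant and one step function per interval form a basis of the functions on $\cA$. This proves (a) for layer $k+1$.

It follows that $1$ and $\phi_{k+1}$ span the sum of $\cH_k$ and the functions of single coordinates of $z_{k+1}$. This sum equals $\cH_{k+1}$, because $u_{k+1}=c_{k+1}(z_{k+1})+M_{k+1}u_{k+2}$, the map $c_{k+1}$ is additive, and $M_{k+1}$ is invertible. So $(\mathrm I_{k+1})$ holds.

\emph{Step 4: the loss.} The failure probabilities above, summed over layers and added to that of \eqref{eq:conc}, total at most $p$. Outside these events, $(\mathrm I_k)$ holds for all $k\le L$. Since $f_k\in\cH_k$, Lemma~\ref{lem:white} gives
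\[
\E(f_k-f^*)^2=\cR_k+\E(f_k-\bar f_k)^2\le\cR_k+O(B^6\tau^2)\le\cR_k+\varepsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:white}}

By $(\mathrm I_k)$, we have $\phi_k=\E\phi_k+A\chi$ for a matrix $A$ of full column rank. By \eqref{eq:conc},
\[
|\hE y|,\ \|\hE\chi\|\le B\tau,\qquad\|\hE\chi\chi^\top-I\|,\ \|\hE[y\chi]-\E[f^*\chi]\|\le B^2\tau .
\]
So the batch covariance $\hat S$ of $\chi$ satisfies $\|\hat S-I\|\le2B^2\tau\le1/2$. The batch covariance $A\hat SA^\top$ of $\phi_k$ therefore has rank $D$. The square matrix $Q=P_kA\hat S^{1/2}$ satisfies $QQ^\top=I$, and
\[
Q^\top\psi_k=\hat S^{-1/2}(\chi-\hE\chi)=\chi+O(B^3\tau).
\]
The matrix $A$ has cancelled, so its conditioning plays no role. Similarly,
\[
f_k=\hE y+\big\langle\hE[y\chi]-\hE y\,\hE\chi,\ \hat S^{-1}(\chi-\hE\chi)\big\rangle .
\]
The two arguments of the inner product are $\E[f^*\chi]+O(B^2\tau)$ and $\chi+O(B^3\tau)$. Since $\|\E[f^*\chi]\|\le1$ and $\|\chi\|\le B$, we get $f_k=\bar f_k+O(B^3\tau)$.\qed

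\subsection{Proof of Lemma~\ref{lem:grad}}

With $\varphi$ the standard Gaussian density,
\[
K(t)=\frac\gamma\nu\int_{-1/\gamma}^{1/\gamma}\varphi\Big(\frac{a-t}{\nu}\Big)\,da .
\]
This function is even, and $K(0)\lesssim\nu^{-1}$ and $\sup|K^{(4)}|\lesssim\nu^{-5}$. Since $-\varphi''\asymp1$ on $[-1/2,1/2]$, we have $K_2\asymp\nu^{-3}$. Taylor's theorem gives
\[
K(t)/K_2=K(0)/K_2-t^2+O(t^4/\nu^2),\qquad K(0)/K_2\lesssim\nu^2 .
\]
Multiply by $r\psi$, take expectations, and use $\|rt^2\psi-r't'^2\psi'\|\lesssim B^3\Delta$. This proves (a).

For (b), independence of the latent variables gives
\[
r^\circ=\sum_{i\le d}g_{k+1,i}^\perp(z_i)+f^*_{>k+1}+\xi .
\]
The last two terms are centered and independent of $\chi^\circ$. For fixed $i\le d$, write $\ip{w}{\chi^\circ}=w_iz_i+Y$, where $Y$ is centered and independent of $z_i$. With $g^\perp=g_{k+1,i}^\perp(z_i)$,
\[
\E[g^\perp(w_iz_i+Y)^3]=\E g^\perp\,\E Y^3+3w_i\E[g^\perp z_i]\,\E Y^2+3w_i^2\E[g^\perp z_i^2]\,\E Y+\lambda_{k+1,i}w_i^3 .
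\]
The first three terms vanish, because $\E g^\perp=\E[g^\perp z_i]=\E Y=0$. So $\E[r^\circ\ip{w}{\chi^\circ}^3]=-\sum_i\beta_iw_i^3$. Differentiating in $w$ proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:init}}

Write $w=G/\|G\|$ with $G$ standard Gaussian. The probability that $\beta_iw_i\le0$ for all $i\le d$ is $2^{-d}$. Each $w_i$ has density at most $B/2$, so $\mathbb P(|w_i|<2\theta)\le2B\theta$. For distinct $i,j\le d$, the ratio $\beta_jw_j/(\beta_iw_i)$ is a centered Cauchy variable. Whatever its scale, its density at $a>0$ is at most $1/(2\pi a)$. It therefore lies in $[1-2\theta,1]$ with probability at most $2\theta$. A union bound proves the first claim.

For the second claim, let $G'_j=\sign(\beta_j)G_j$ and $a=\sqrt{2\log(2d)}$. If $G'_i\ge\kappa a$ and $G'_j<a$ for all other $j\le d$, then $i(w)=i$ by Assumption~\ref{as:signal}. These two events are independent. The second has probability at least $1-de^{-a^2/2}=1/2$. The first has probability at least $\varphi(\kappa a+1)\gtrsim e^{-\kappa^2a^2}=(2d)^{-2\kappa^2}$.\qed

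\subsection{Proof of Lemma~\ref{lem:dyn}}

By reflecting coordinate $i$, we may assume that $\beta_i>0$ and $w_i^0>0$. For a unit vector $w$ with $w_i>0$, let $X=(w_j/w_i)_{j\ne i}$. Then $w$ is $\theta$-led by $i$ exactly when
\begin{equation}\label{eq:inv}
\|X\|\le\sqrt{\theta^{-2}-1}\qquad\text{and}\qquad\beta_jX_j\le(1-\theta)\beta_i\quad\text{for all }j\ne i .
\end{equation}
Suppose that \eqref{eq:inv} holds at the current iterate. Put $a=w_i(1+\bar\eta\beta_iw_i)\ge\theta$ and $c_*=\bar\eta\lambda\theta^2/2$. Let $\Xi$ be the diagonal matrix with entries
\[
\Xi_j=\frac{1+\bar\eta\beta_jw_j}{1+\bar\eta\beta_iw_i},\qquad0\le\Xi_j\le1-\frac{\bar\eta\theta\beta_iw_i}{1+\bar\eta\beta_iw_i}\le1-c_* .
\]
Before normalization, the next iterate has $i$th coordinate $a+\bar\eta e_i\ge\theta/2$, and its other coordinates are $a\Xi X+\bar\eta e_{-i}$. So the next ratio vector $X^+$ satisfies
\[
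\|X^+-\Xi X\|=\frac{\bar\eta\,\|e_{-i}-e_i\Xi X\|}{a+\bar\eta e_i}\le\frac{2\bar\eta\zeta\sqrt{1+\|X\|^2}}{\theta}\le\frac{2\bar\eta\zeta}{\theta^2}=c_*E .
\]
Consequently,
\[
\|X^+\|\le(1-c_*)\|X\|+c_*E,\qquad\beta_jX_j^+\le(1-c_*)(1-\theta)\beta_i+c_*\bar\lambda E .
\]
We have $E\le1\le\sqrt{\theta^{-2}-1}$ and $\bar\lambda E\le\lambda/2\le(1-\theta)\beta_i$, so \eqref{eq:inv} is preserved. Iterating gives $\|X^T\|\le\theta^{-1}e^{-c_*T}+E$. Finally, $\|w-\be_i\|\le\|X\|$, because $\|X\|$ is the tangent of the angle between $w$ and $\be_i$.\qed

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\subsection{The Loss at Each Depth}

For $k=L$, all terms in \eqref{eq:curve} vanish. Let $k<L$. By \eqref{eq:risk}, $\cR_k=\E(f^*_{>k})^2-\|\E[f^*_{>k}\tilde u]\|^2$, and $\E(f^*_{>k})^2=\sum_{\ell>k}a_\ell^2$. The function $f^*_{>k}$ is centered and orthogonal to $z_{k+1}$. Hence
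\[
\|\E[f^*_{>k}\tilde u]\|=\big\|\Sigma^{-1/2}\E[f^*_{>k}(u_{k+1}-z_{k+1})]\big\|\le2\rho\,\big(\E(f^*_{>k})^2\big)^{1/2},
\]
which proves \eqref{eq:curve}.

\subsection{Proof of Theorem~\ref{thm:sgd}}

\emph{Parameters.} Keep $m,\theta,\gamma,\zeta,\nu$ from \eqref{eq:params}. Put
\[
c_0=\frac{1}{CLmB^2},\qquad\Gamma_0=C\alpha\gamma B^2,\qquad F_*=3\Gamma_0/c_0 .
\]
Decrease $\alpha$ from its value in \eqref{eq:params}, if necessary, so that $CB^4F_*\le\zeta$. Set $\bar\eta=\alpha K_2$ and define $T$ by \eqref{eq:T}. These quantities and their inverses are all at most $N^{O(1)}$. For the layer with $s=\delta^{k+1}$, take
\[
T_0=\big\lceil c_0^{-1}\log\big(CLm/(s^2F_*)\big)\big\rceil .
\]

We write $\ngl$ for any term of norm at most $N^{O(1)}(\tau+\rho+\delta)$. We choose $n$ and the bounds on $\rho,\delta$ last. Each of the finitely many such terms below can therefore be made smaller than any prescribed $N^{-O(1)}$.

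Assume conclusion (a) for layers $1,\dots,k$, where $k<L$. We prove \eqref{eq:approx} for layer $k+1$.

\emph{Step 1: the spectral gap.} Let $\bar\chi=(\tilde u,1,\omega)$ and $O=O_0\cdots O_k$. By \eqref{eq:model}, and because $h_1,\dots,h_k$ are functions of single earlier latent coordinates,
\[
(x,1,h_1,\dots,h_k)=A\bar\chi,\qquad A=\begin{pmatrix}sO\Sigma^{1/2}&A_{12}\\0&A_{22}\end{pmatrix}.
\]
Since $\bar\chi$ is orthonormal, $\|A_{12}\|_F^2\le\E\|x\|^2\lesssim\delta^2B^2$ and $\|A\|_F^2\le2Lm$. Each entry of $(1,\omega)$ is a combination of at most $q$ entries of $(1,h_1,\dots,h_k)$ with coefficients $O(1)$. So $A_{22}$ has a left inverse of norm $O(B)$, and $J=(A_{22}^\top A_{22})^{1/2}$ satisfies $\|J^{-1}\|\lesssim B$.

Let $\bar A$ be the square matrix obtained from $A$ by replacing $A_{22}$ with $J$. Put $H=A^\top A=\bar A^\top\bar A$. By \eqref{eq:close},
\begin{equation}\label{eq:inverse}
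s\bar A^{-1}=\begin{pmatrix}\Sigma^{-1/2}O^\top&-\Sigma^{-1/2}O^\top A_{12}J^{-1}\\0&sJ^{-1}\end{pmatrix}=\begin{pmatrix}O^\top&0\\0&0\end{pmatrix}+\ngl .
\end{equation}
Thus $s^2H^{-1}=\Pi+\ngl$, where $\Pi$ projects onto the first $d$ coordinates. We identify the range of $\Pi$ with $\R^d$. Let $\Pi_s$ project onto the eigenvectors of the $d$ smallest eigenvalues of $H$, and let $\Pi_f=I-\Pi_s$. We call these the slow and fast subspaces. By Weyl's inequality, $s^2H^{-1}=\Pi_s+\ngl$. Therefore
\begin{equation}\label{eq:slow}
\Pi_s=\Pi+\ngl,\qquad s^{-2}\Pi_sH=\Pi_s+\ngl .
\end{equation}
We also have $\|A(0,v)\|\ge\|Jv\|\gtrsim\|v\|/B$ for every $v$. By the min-max principle, the fast eigenvalues of $\eta_0H$ lie in $[2c_0,1]$.

Fix a neuron, and put $w=A^\top\mathsf w_j$, so that $t_j=\ip{w}{\bar\chi}$. A gradient step of size $\eta$ on \eqref{eq:reg} acts as
\begin{equation}\label{eq:step}
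w\gets w-\eta H(\hat Sw-\Gamma),\qquad\Gamma=\alpha\,\hE\Big[\Big(y-\alpha\sum_{j'}\sigma(t_{j'}+\tilde b_{j'})\Big)\sigma'(t_j+\tilde b_j)\,\bar\chi\Big],
\end{equation}
where now $\hat S=\hE\bar\chi\bar\chi^\top$. We have $\|\hat S-I\|\le B^2\tau$. The bound $\|\Gamma\|\le\Gamma_0$ holds however large the weights are.

\emph{Step 2: short steps.} Suppose that a cycle starts with
\begin{equation}\label{eq:start}
1/3\le\|\Pi_sw\|\le2,\qquad\|\Pi_fw\|\lesssim Lm/s^2 .
\end{equation}
Let $F_t$ be the value of $\|\Pi_fw\|$ after $t$ short steps. As long as $\|\Pi_sw\|\le3$, \eqref{eq:step} gives
\[
F_{t+1}\le(1-2c_0)F_t+B^2\tau(F_t+3)+\Gamma_0\le(1-c_0)F_t+2\Gamma_0 .
\]
Hence $F_t\le(1-c_0)^tF_0+2\Gamma_0/c_0$. By \eqref{eq:slow}, the same step moves $\Pi_sw$ by $O(s^2(1+B^2\tau F_t))$. The total movement over at most $T_0$ steps is
\[
O\big(s^2T_0+B^2\tau Lm/c_0\big)=\ngl,
\]
where we used $s^2\log(1/s)\le s\le\delta$. So the condition $\|\Pi_sw\|\le3$ persists, and $F_{T_0}\le F_*$.

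The rescaling divides $w$ by $\|w\|(1+\ngl)$. Afterwards, write $\Pi\Pi_sw=\varrho v$, with $\varrho>0$ and $v\in\R^d$ a unit vector. Then
\begin{equation}\label{eq:clean}
\varrho=1+O(F_*),\qquad\Pi_sw=\varrho v+\ngl,\qquad\|w-v\|\lesssim F_*,\qquad|t_j-\ip{v}{z}|\lesssim BF_* .
\end{equation}

\emph{Step 3: the long step.} Let $w^+$ be the result of the long step. By \eqref{eq:slow} and \eqref{eq:step},
\[
\|\Pi_fw^+\|\lesssim Lm/s^2,\qquad\Pi_sw^+=\tfrac12(\varrho v+\Pi\Gamma)+\ngl .
\]
Assumption~\ref{as:similar} gives $\E[yz]=0$, so $\E[y\tilde u]=\ngl$. It also gives $y-r^\circ=f^*-f^*_{>k}$, which is centered and independent of $z$. Lemma~\ref{lem:grad}(b) therefore implies $-\E[y\ip{v}{z}^2z]=\Lambda(v)$.

Bound the interaction and sampling errors as in \eqref{eq:emp}. Then apply Lemma~\ref{lem:grad}(a) to the triples $(y,t_j,\tilde u)$ and $(y,\ip{v}{z},z)$. This gives
\[
\Pi\Gamma/\bar\eta=\Lambda(v)+O\big(B^6/\nu^2+B^4F_*+\gamma\nu^3\alpha mB\big)+\ngl .
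\]
In particular, $w^+$ satisfies \eqref{eq:start}. The short steps of the next cycle change $\Pi_sw^+$ by $\ngl$, and the rescaling does not change its direction. Since $\varrho=1+O(F_*)$ and $\ngl/\bar\eta=\ngl$, the next value of $v$ is the normalization of
\[
v+\bar\eta\,(\Lambda(v)+e),\qquad\|e\|\le\zeta .
\]

\emph{Step 4: initialization and recovery.} Initially $\mathsf w_j=(w^x/s,0)$, with $w^x$ uniform on the unit sphere. So $\|w\|\le\sqrt{2Lm}/s$, and $w=\bar A^\top(w^x/s,0)=H\bar A^{-1}(w^x/s,0)$. By \eqref{eq:inverse} and \eqref{eq:slow},
\[
\Pi_sw=(s^{-2}\Pi_sH)(s\bar A^{-1})(w^x,0)=O^\top w^x+\ngl .
\]
Thus \eqref{eq:start} holds, and the first value of $v$ is $O^\top w^x+\ngl$.

Put $i_j=i(O^\top w^x)$. By Lemma~\ref{lem:init}, with probability at least $1-p/(4L)$ the vector $O^\top w^x$ is $2\theta$-led by $i_j$ for every neuron. The first value of $v$ is then $\theta$-led by $i_j$. Lemma~\ref{lem:dyn} and \eqref{eq:clean} give \eqref{eq:approx} after the last cycle. Step 3 of the proof of Theorem~\ref{thm:main} now applies unchanged and proves (a) for layer $k+1$.

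\emph{Step 5: the readout.} For $k=L$, define $A_{22}$ and $J$ as above. The eigenvalues of $\eta_0J^2$ again lie in $[2c_0,1]$. Write the readout as $\ip{w}{(1,\omega)}$ and the target as $\ip{w^*}{(1,\omega)}$, where $\|w^*\|\le1$. By \eqref{eq:conc}, each gradient step has the form
\[
w\gets w-\eta_0J^2(w-w^*+e),\qquad\|e\|\le B^2\tau(\|w\|+1).
\]
So $\|w-w^*\|$ contracts by a factor $1-c_0$ per step, up to an additive $2B^2\tau$. Take $T_1=\lceil c_0^{-1}\log(4/\varepsilon)\rceil$ and $\tau\le c_0\sqrt\varepsilon/(4B^2)$. Then $\E(f_L-f^*)^2=\|w-w^*\|^2\le\varepsilon$.

The failure probabilities sum to at most $p$, as before. There are $N^{O(1)}\log(1/\delta)$ batches, each of size $N^{O(1)}\iota/\varepsilon$. This gives the stated complexity.\qed

\section{Proofs for Section~\ref{sec:hierarchy}}\label{app:lb}

The lower bound rests on the following estimate, which says that no thin slab contains many cluster centers.

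\begin{lemma}\label{lem:slab}
In the setting of Theorem~\ref{thm:lb}, fix $\ell$. Outside an event of probability $2^{-d}$ over \eqref{eq:codebook}, the following holds. If $\|c_\ell(z)\|\le R$ for all $z$, then for every unit $w\in\R^d$ and every $b\in\R$,
\[
\mathbb P_{z\sim\mu^{\otimes d}}\big(|\ip{w}{c_\ell(z)}-b|\le\delta R\big)\le\pi_0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
With probability at least $1-Ldq\,e^{-d/2}$, all vectors $G_{\ell,i,a}$ have norm at most $2\sqrt d$. Then $\|c_\ell(z)-z\|\le2\varsigma d^{3/2}$ and $\|c_\ell(z)\|\le R$ for all $\ell$ and $z$. Starting from $\|u_{L+1}\|\le R$, downward induction gives $\|u_\ell-z_\ell\|\le\rho$ and $\|u_\ell\|\le R$. So Assumption~\ref{as:scales} holds. Excluding a further event of probability $L2^{-d}$, the conclusion of Lemma~\ref{lem:slab} holds for all $\ell$.

Fix a network $F$ with $k$ hidden layers, and let $S_\ell$ be the number of breakpoints in layer $\ell$. We define \emph{good} prefixes $(z_1,\dots,z_\ell)$ recursively. Given a good prefix, $x$ and all neurons of layers $1,\dots,\ell$ will agree with affine functions of $u_{\ell+1}$. The empty prefix is good.

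Suppose that $(z_1,\dots,z_{\ell-1})$ is good. Each preactivation of layer $\ell$ then equals
\[
\ip{w}{u_\ell}+b=\ip{w}{c_\ell(z_\ell)}+b+\ip{w}{M_\ell u_{\ell+1}},
\]
where $(w,b)$ is determined by the prefix. If $w=0$, the neuron is constant. Call the extension by $z_\ell$ good if
\[
|\ip{w}{c_\ell(z_\ell)}+b-t|>\delta R\|w\|
\]
for every neuron with $w\ne0$ and each of its breakpoints $t$. By Lemma~\ref{lem:slab}, this fails with conditional probability at most $S_\ell\pi_0$.

For a good extension, $|\ip{w}{M_\ell u_{\ell+1}}|\le\delta R\|w\|$, so each preactivation stays inside one affine piece as $u_{\ell+1}$ varies. Layer $\ell$ is therefore affine in $u_{\ell+1}$. So are $x$ and the earlier layers, because $u_\ell$ is.

Hence $(z_1,\dots,z_k)$ is good with probability at least $1-S\pi_0$. Given a good prefix, $F$ is affine in $u_{k+1}$ and $f^*-f^*_{>k}$ is constant. The pair $(u_{k+1},f^*_{>k})$ is independent of the prefix. By \eqref{eq:risk}, the conditional loss is at least $\cR_k$, and the theorem follows.
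\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Take $p=1/d$. By Section~\ref{sec:warmup}, Assumption~\ref{as:signal} holds with $\kappa=1$ and $\lambda=12/(25d\sqrt L)$, so $N\le d^5$ for large $d$. Assumption~\ref{as:similar} holds by construction. Choose $C_1$, and then $C_2$, so large that $\rho=2\varsigma d^{3/2}+\delta R$ and $\delta$ meet the requirements of Theorems~\ref{thm:main} and~\ref{thm:sgd}, and $4\rho^2\le1/d$. On the event of Theorem~\ref{thm:lb}, Assumption~\ref{as:scales} holds, and those two theorems give (b).

For (a), let $S\le\min(1.3^d,\delta^{-1/3})$. If $C_2$ is large enough, then
\[
S\pi_0\le3(0.975)^d+15R\,d^{C_1}\delta^{1/6}\le1/d .
\]
By \eqref{eq:curve}, $\cR_k\ge(1-4\rho^2)a_L^2\ge(1-1/d)^2$ for every $k\le L-1$. Theorem~\ref{thm:lb} now bounds the loss below by $(1-1/d)^3\ge1-3/d$. Finally, $\delta=3^{-d}$ gives $\delta^{-1/3}\ge1.3^d$.
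\end{proof}

\subsection{Proof of Lemma~\ref{lem:slab}}

Drop the index $\ell$. Let $\mathbf 1_z\in\{0,1\}^{[d]\times\cA}$ be the one-hot encoding of $z\in\cA^d$, and put $r=2d+2$.

\emph{Step 1: subspaces have small mass.} We adapt a counting argument of Odlyzko \cite{Odlyzko}. Let $V$ be a linear subspace of dimension less than $r$. There is a set of at most $2d+1$ coordinates on which the projection of $V$ is injective. Suppose that $n_i$ of them lie in the block $\{i\}\times\cA$. On these $n_i$ coordinates a one-hot vector takes at most $n_i+1$ values. By the AM--GM inequality, the number of encodings in $V$ is at most
\[
\prod_{i=1}^d(n_i+1)\le(3+1/d)^d\le\tfrac32\cdot3^d .
\]
Each $z$ has mass at most $4^{-d}$, so $\mathbb P_z(\mathbf 1_z\in V)\le\frac32(3/4)^d\le\pi_0/2$.

\emph{Step 2: a fixed slab.} Fix a unit vector $w$ and a number $b$, and let
\[
W=\{z:|\ip{w}{c(z)}-b|\le3\delta R\}.
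\]
This set depends on the Gaussian vectors $G$. Draw $z^1,\dots,z^r\sim\mu^{\otimes d}$ independently of each other and of $G$. Let $\mathcal E$ be the event that they all lie in $W$ and have linearly independent encodings. If $\mu^{\otimes d}(W)\ge\pi_0$, then revealing the points one at a time and using Step 1 gives $\mathbb P(\mathcal E\mid G)\ge(\pi_0/2)^r$.

Now fix $z^1,\dots,z^r$ with linearly independent encodings. The numbers $\ip{w}{G_{i,a}}$ are independent standard Gaussians. So $(\ip{w}{c(z^j)})_{j\le r}$ is Gaussian, with covariance $\varsigma^2$ times the Gram matrix of the encodings. This Gram matrix is nonsingular and has integer entries, so its determinant is at least $1$. The Gaussian density is thus at most $(\sqrt{2\pi}\varsigma)^{-r}$. It follows that all $r$ points lie in $W$ with probability at most $(3\delta R/\varsigma)^r$.

Hence $\mathbb P(\mathcal E)\le(3\delta R/\varsigma)^r$. Comparing the two bounds,
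\[
\mathbb P_G\big(\mu^{\otimes d}(W)\ge\pi_0\big)\le\Big(\frac{6\delta R}{\varsigma\pi_0}\Big)^{2d+2}.
\]

\emph{Step 3: all slabs.} Take a $\delta$-net of the unit sphere with at most $(3/\delta)^d$ points, and a $\delta R$-net of $[-2R,2R]$ with at most $3/\delta$ points. The probability that $\mu^{\otimes d}(W)\ge\pi_0$ for some pair of net points is at most
\[
\Big(\frac{108\,\delta R^2}{\varsigma^2\pi_0^2}\Big)^{d+1}\le\Big(\frac{108}{225}\Big)^{d+1}\le2^{-d}.
\]

Suppose that this does not happen, and that $\|c(z)\|\le R$ for all $z$. Consider any unit $w$ and any $b$. If $|b|>2R$, no center satisfies $|\ip{w}{c(z)}-b|\le\delta R$. Otherwise, moving $(w,b)$ to the nearest pair of net points changes $\ip{w}{c(z)}-b$ by at most $2\delta R$. The set of $z$ in the slab is then contained in the set $W$ of that pair, whose mass is less than $\pi_0$.\qed

\end{document}
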